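# Sharp Conditions for the Asymptotic Normality of Heritability Estimators Based on GWAS Summary Statistics

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the distribution of the linkage disequilibrium score regression (LDSC) estimator of heritability when only some of the $p$ single-nucleotide polymorphisms (SNPs) are causal. We prove a finite-sample approximation by a Gaussian quadratic form that depends on the genotypes only through their correlation matrix. The sample size, the number of SNPs, the number of causal SNPs, and the range of dependence are unrestricted. Whenever the error bound tends to zero, one spectral condition is necessary and sufficient for asymptotic normality. For $C$-dependent SNPs, we find the exact order to which $C$ may grow before normality can fail. This order is $p^{1/6}$ when the sample size and the number of causal SNPs are proportional to $p$.

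*Key words and phrases:* asymptotic normality, heritability, Lindeberg method, linkage disequilibrium, model misspecification, quadratic form

## 1. Introduction

Genome-wide association studies (GWAS) usually release one association statistic per SNP and withhold the individual records. LDSC (Bulik-Sullivan et al. (2015)) recovers the heritability of a trait by regressing the squared statistics on a measure of linkage disequilibrium (LD). Confidence intervals for the result rest on a normal approximation, so it matters when that approximation is correct.

Jiang et al. (2023, Theorem 2) proved asymptotic normality under a misspecified mixed model. They assume that the SNPs are $C$-dependent with $C=O(1)$, that $n/p\to\tau\in(0,1]$ for the sample size $n$, that a fixed proportion of the SNPs is causal, and that the errors are normal. They also require twelve limits to exist. They suggest that the result may break down once $C$ passes some threshold, which they do not identify.

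Xue and Zhao (2025) proved asymptotic normality with fixed effects and estimated LD scores, for Gaussian genotypes with LD blocks of bounded size. Normal limits for related moment estimators are due to Dicker (2014) and Schwartzman et al. (2019) for Gaussian designs, and to Hu, Li and Li (2025) for linear transforms of independent variables with $n\asymp p$. Azriel, Davenport and Schwartzman (2025) allow general weak dependence, but study consistency and not limit distributions.

In this paper, we strengthen the heritability theorem of Jiang et al. (2023) in three ways.

1. Theorem 1 approximates the law of the estimator, normal or not, with an explicit error bound. It covers discrete genotypes, nonnormal errors, any LD matrix, and any sparsity.
2. Theorem 2 gives a necessary and sufficient condition for asymptotic normality. It also gives a variance formula free of higher genotype moments, which corrects the earlier formula for correlated SNPs.
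3. Theorem 3 determines the threshold for $C$, in every regime of sample size and sparsity in which the standard error under independent SNPs tends to zero.

We use Lindeberg's replacement method (Chatterjee (2006)). Huang et al. (2023) used it to approximate high-dimensional U-statistics of degree two by Gaussian quadratic forms. In our replacement the covariances do not match exactly, and bounding the mismatch is what removes the higher genotype moments. Spectral criteria for the normality of a single Gaussian quadratic form are classical (de Jong (1987); Nualart and Peccati (2005)). Here, the random causal set produces a mixture of such forms, which needs a further argument.

### 1.1 The model and the LDSC estimator

The phenotypes are
$$
y_i=X_i'\beta+\epsilon_i,\qquad i=1,\dots,n,
$$
where the genotypes, effects, and errors are independent. Fix $h^2\in(0,1]$ and a constant $K_0$. We assume the following.

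(i) The $X_i$ are independent copies of $x=(x_1,\dots,x_p)'$, which has mean zero, unit variances, and correlation matrix $R=(r_{jk})$. Either $\max_j|x_j|\le K_0$, or $x$ is Gaussian.

(ii) $\beta\sim N(0,V)$, where $V=\mathrm{diag}(v_1,\dots,v_p)$ and $\mathrm{tr}\,V=h^2$.

(iii) The $\epsilon_i$ are i.i.d., with mean zero, variance $1-h^2$, and $\mathrm E\epsilon_i^6\le K_0$.

Standardized allele counts satisfy (i) if the minor allele frequencies are bounded away from zero.

In the *Bernoulli model* of Jiang et al. (2023), the indicators $b_1,\dots,b_p$ of the causal SNPs are independent Bernoulli$(\omega)$ variables. Given $b=(b_j)$, conditions (i)–(iii) hold with
$$
V=(h^2/m)\,\mathrm{diag}(b),\qquad m=\sum_jb_j .
$$
We put $\bar m=\omega p$. Limits are taken as $n\to\infty$ and $\bar m\to\infty$, so the event $m=0$ can be ignored. All parameters except $h^2$ and $K_0$ may vary with $n$.

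Let $z_j=n^{-1/2}\sum_iX_{ij}y_i$, and let $l_j=\sum_kr_{jk}^2$ be the LD scores. We consider
$$
\hat h^2=\frac1n\sum_{j=1}^pd_j(z_j^2-1),\qquad \sum_{j=1}^pd_jl_j=p, \tag{1.1}
$$
where the nonrandom weights $d_j$ are all nonnegative or else sum to zero. The estimator of Jiang et al. (2023) has the *LDSC weights*
$$
d_j=l_j/L,\qquad L=p^{-1}\sum_jl_j^2 .
$$
Weights proportional to the centered LD scores give LDSC with a free intercept. Constant weights give the estimator of Schwartzman et al. (2019) with known LD.

### 1.2 An illustration

Let $n/p\to\tau\in(0,1]$, let $\omega$ be fixed, and use the LDSC weights with normal errors. For independent SNPs, $\sqrt n(\hat h^2-h^2)$ tends to a normal law $N(0,\sigma_0^2)$. Now put the first $C$ SNPs in perfect LD, with $C^3/\sqrt p\to c\in(0,\infty)$. We show in Section S.4 that
$$
\sqrt n(\hat h^2-h^2)\xrightarrow{\rm d}N(0,\sigma_0^2)+c\sqrt\tau\,h^2(\chi_1^2-1), \tag{1.2}
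$$
with independent summands. Thus one block of about $p^{1/6}$ SNPs destroys normality, although the estimator remains $\sqrt n$-consistent.

## 2. Asymptotic theory

We first approximate the law of $\hat h^2$ for a given $V$. We then treat the Bernoulli model, and finally $C$-dependent SNPs. All proofs are in the Supplementary Material below.

### 2.1 Definitions

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. Let $D=\mathrm{diag}(d_j)$, and define
$$
\lambda=\frac{\mathrm{tr}\,D}{n},\quad B=RDR,\quad A=B+\lambda R,\quad F^2=\mathrm{tr}(DRDR),\quad \theta=\mathrm{tr}(VB).
$$
Note that $\mathrm{tr}\,B=p$, $F>0$, and $\theta\lambda\ge0$. Let $\nu=2+\mathrm E\epsilon_1^4-3(1-h^2)^2$, so that $\nu\ge2h^2$, with $\nu=2$ for normal errors. Put
$$
M=\begin{pmatrix}V^{1/2}AV^{1/2}&n^{-1/2}V^{1/2}RDR^{1/2}\\ n^{-1/2}R^{1/2}DRV^{1/2}&n^{-1}R^{1/2}DR^{1/2}\end{pmatrix},\qquad
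\eta^2=\frac{4\theta^2+8\theta\lambda+\nu\lambda^2}{n}.
$$
For nonnegative weights, $M$ is positive semidefinite. Our approximating variable is
$$
Q=\xi'M\xi-\mathrm{tr}\,M+\eta Z,\qquad s^2=\mathrm{var}(Q)=2\|M\|_{\rm F}^2+\eta^2,
$$
where $\xi\sim N(0,I_{2p})$ and $Z\sim N(0,1)$ are independent.

Next, fix any partition of $\{1,\dots,p\}$ into blocks $I$. Let $c(I_1,\dots,I_4)$ be the supremum of the absolute joint cumulant $|\mathrm{cum}(Y_1,\dots,Y_4)|$, where $Y_t$ ranges over the linear combinations of $(x_j)_{j\in I_t}$ with $\mathrm EY_t^4\le1$. Define
$$
\Lambda=\max_{I_1}\sum_{I_2,I_3,I_4}c(I_1,I_2,I_3,I_4).
$$
This is a block version of the cumulant summability used in time series (Brillinger (1981)). There are three main examples.

* For Gaussian $x$, $\Lambda=0$, whatever $R$ is.
* Let $x$ be $C$-dependent, meaning that sets of SNPs more than $C$ positions apart are independent. For consecutive blocks of length $C$, $\Lambda\le4\cdot7^3$. Indeed, $c\le4$ always, and $c=0$ unless the four blocks are within three blocks of each other.
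* Let $x$ be bounded, with strong mixing coefficients satisfying $\sum_tt^2\alpha(t)=O(1)$. For singleton blocks, $\Lambda=O(1)$. Indeed, a cumulant whose ordered indices have largest gap $t$ is $O(\alpha(t))$, and a given index belongs to $O(t^2)$ such quadruples.

Let $v_I=\sum_{j\in I}v_j$, $d_I=\sum_{j\in I}|d_j|$, and $e_I=\sum_{j\in I}|d_j|(RVR)_{jj}^{1/2}$. Define
$$
\delta^2=\mathrm{tr}(VRVR)+\Lambda\sum_Iv_I^2,\qquad
\gamma^2=\frac{\Lambda\sum_Id_I^2}{n^2s^2},\qquad
\kappa^4=1+\frac{\Lambda}{s^4}\sum_I\Big(\frac{d_I^4}{n^4}+\frac{e_I^4}{n^2}\Big),
$$
$$
\Delta=(\kappa^3+\gamma)(n^{-1/2}+\delta).
$$
Finally, $\mathrm{dist}(Y_1,Y_2)$ is the supremum of $|\mathrm E\psi(Y_1)-\mathrm E\psi(Y_2)|$ over all $\psi$ that are bounded by one together with their first three derivatives. This distance metrizes weak convergence.

### 2.2 A finite-sample approximation

**Theorem 1.** Under (i)–(iii), for all $n$, $p$, $R$, $V$, and all partitions,
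$$
\mathrm{dist}\Big(\frac{\hat h^2-\theta}{s},\frac Qs\Big)\le K\Delta,\qquad
\mathrm{dist}\Big(\frac{\hat h^2-\theta}{s},Z\Big)\le K\Big(\Delta+\frac{\|M\|}{s}\Big),
$$
where $K$ depends only on $K_0$ and $h^2$. For nonnegative weights and singleton blocks,
$$
\Delta\le K(1+\Lambda)^{5/4}\big[n^{-1/2}+\{\mathrm{tr}(VRVR)\}^{1/2}\big]. \tag{2.1}
$$

For example, with Gaussian genotypes the law of $Q$ is a valid approximation as soon as $n\to\infty$ and $\mathrm{var}(\beta'R\beta)\to0$. No bound on the LD scores is needed.

### 2.3 Asymptotic normality

In the Bernoulli model, $M$, $s$, and $\Delta$ are functions of $b$. Define the nonrandom quantity
$$
\begin{aligned}
\sigma^2={}&\frac{2h^4}{p^2}\mathrm{tr}(A^2)+\frac{h^4(1-\omega)}{\omega p^2}\sum_{j=1}^p\{2A_{jj}^2+(B_{jj}-1)^2\}\\
&+\frac{4h^2}{np}\mathrm{tr}(RDRDR)+\frac{2F^2}{n^2}+\frac{4h^4+8h^2\lambda+\nu\lambda^2}{n}.
\end{aligned} \tag{2.2}
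$$
A superscript $\circ$ means that $V$ is replaced by $V^\circ=(h^2/\bar m)\,\mathrm{diag}(b)$.

**Theorem 2.** In the Bernoulli model, suppose that $\Delta=o_{\rm P}(1)$.

(a) There are constants $a_n$ and $c_n>0$ with $(\hat h^2-a_n)/c_n\xrightarrow{\rm d}N(0,1)$ if and only if $\|M\|/s=o_{\rm P}(1)$.

(b) If $\mathrm E\|M^\circ\|^4=o(\sigma^4)$, then
$$
(\hat h^2-h^2)/\sigma\xrightarrow{\rm d}N(0,1). \tag{2.3}
$$

When $\omega$ does not vanish, the criterion can be made nonrandom.

**Corollary 1.** In the Bernoulli model, suppose that the weights are nonnegative, $\Lambda=O(1)$ for singleton blocks, and $\mathrm{tr}(R^2)=o(p^2)$. Then $\Delta=o_{\rm P}(1)$. If also $\liminf\omega>0$, then (2.3) holds if and only if
$$
\|A\|/p+\|R^{1/2}DR^{1/2}\|/n=o(\sigma).
$$

The next result includes $C$-dependence with bounded $C$.

**Corollary 2.** In the Bernoulli model with the LDSC weights, let the genotypes be bounded and strongly mixing with $\sum_tt^2\alpha(t)=O(1)$. Then (2.3) holds, whatever the relative sizes of $n$, $\bar m$, and $p$. Moreover, given any causal set of size $m\ge 1$,
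$$
\mathrm{dist}\{(\hat h^2-\theta)/s,\,Z\}=O(n^{-1/2}+m^{-1/2}).
$$

For independent SNPs and normal errors, $n\sigma^2$ tends to formula (2.6) of Jiang et al. (2023). For correlated SNPs, its limit can differ from their formula (2.5), as printed in the preprint. To see this, take independent pairs of SNPs with correlation $r$, and put $t=(1+3r^2)/(1+r^2)^2$. Our formula contains $(4h^4+4h^2)t+4h^4$ where theirs contains $(8h^4+4h^2)t$, and the other terms agree. Their variance is therefore too large by $4h^4r^2(1-r^2)/(1+r^2)^2$.

### 2.4 The threshold for $C$-dependent SNPs

Define
$$
\sigma_*=\Big(1+\frac pn\Big)\Big(\frac1n+\frac1{\bar m}\Big)^{1/2},\qquad
C_*=\min\big\{(\bar m\sigma_*)^{1/2},\ (p\sigma_*)^{1/3}\big\}.
$$
By (2.2), $\sigma_*$ is the order of $\sigma$ for independent SNPs.

**Theorem 3.** Consider the Bernoulli model with the LDSC weights, and let $C=C_n\ge1$.

(a) If $\sigma_*\to0$ and $C=o(C_*)$, then (2.3) holds for every sequence of $C$-dependent genotype laws satisfying (i).

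(b) If $\sigma_*\to0$ and $\liminf C/C_*>0$, then there are $C$-dependent genotypes, in Hardy–Weinberg equilibrium with allele frequencies $1/2$, for which $\hat h^2$ is not asymptotically normal under any nonrandom centering and scaling.

(c) If the genotypes are $C$-dependent and $\min_jl_j\ge cC$ for a constant $c>0$, then (2.3) holds whenever $C=o(p)$.

If $p=O(n)$, then
$$
C_*\asymp\min\{\bar m^{1/4},\ (p^2/\bar m)^{1/6}\}.
$$
In the setting of Jiang et al. (2023), the threshold is thus $p^{1/6}$. It is not monotone in the number of causal SNPs: for $p=O(n)$ its largest order is $p^{1/5}$, attained at $\bar m\asymp p^{4/5}$. Part (c) shows that long-range LD is harmless if it is strong throughout the genome.

## 3. Discussion

The matrix $M$ combines the variation of the effects with the sampling noise of the summary statistics. Within the range of our approximation, normality fails exactly when one of its eigenvalues carries a nonvanishing share of the variance with nonvanishing probability. The law of $Q$ remains valid in that case, and it can be simulated for given $R$, $V$, and $\nu$.

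The general weights in (1.1) also accommodate nonnegative LD scores $\hat l_j$ estimated from an independent panel. The resulting estimator equals $\sum_j\hat l_jl_j/\sum_j\hat l_j^2$ times (1.1) with $d_j=p\hat l_j/\sum_k\hat l_kl_k$. Hence Theorem 1 applies conditionally on the panel. We have not analyzed the factor in front.

Our results have some limitations. The effects are normal given their variances, so the fixed-effects theory of Xue and Zhao (2025) is not a special case. The variance (2.2) involves $h^2$, $\omega$, and $\nu$, and we do not study its estimation. We also do not treat the genetic covariance between two cohorts.

## Supplementary Material

We write $\|\cdot\|_r$ for the $L^r$ norm. The symbol $\lesssim$ hides constants depending only on $K_0$, $h^2$, and the constants in the hypotheses.

### S.1 Proof of Theorem 1

Since $\mathrm{dist}\le2$, we may assume $\delta\le1$ in proving the first bound. Either $\lambda=0$, or both $B$ and $\lambda R$ are positive semidefinite. The definition of $s$ therefore gives
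$$
\|V^{1/2}BV^{1/2}\|_{\rm F}\le s,\quad \mathrm{tr}(VRDRDR)\le ns^2,\quad F\le ns,\quad |\theta|+\lambda\lesssim\sqrt n\,s. \tag{S.1}
$$
Define two seminorms on $\mathbb R^p$ by
$$
[a]^4=\sum_I\mathrm E(a_I'x_I)^4,\qquad |a|_*^4=(a'Ra)^2+\Lambda[a]^4,
$$
where $a_I$ and $x_I$ are subvectors. These are nonrandom functions, which we also evaluate at random vectors.

**Lemma 1.** For nonrandom $a,\tilde a\in\mathbb R^p$,
$$
|\mathrm{cum}(a'x,a'x,\tilde a'x,\tilde a'x)|\le\Lambda[a]^2[\tilde a]^2,
$$
$$
\Big|\sum_jd_j\,\mathrm{cum}(a'x,a'x,x_j,x_j)\Big|\lesssim\Lambda^{1/2}[a]^2\gamma ns,\qquad
\Big|\sum_{j,k}d_jd_k\,\mathrm{cum}(x_j,x_j,x_k,x_k)\Big|\lesssim(\gamma ns)^2 .
$$
In particular, $\mathrm E(a'x)^4\le3|a|_*^4$.

*Proof.* For nonnegative functions $t_1,\dots,t_4$ on the blocks, Hölder's inequality and the symmetry of $c$ give
$$
\sum_{I_1,\dots,I_4}c(I_1,\dots,I_4)\prod_{r=1}^4t_r(I_r)\le\Lambda\prod_{r=1}^4\Big\{\sum_It_r(I)^4\Big\}^{1/4}.
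$$
Expand each cumulant over the blocks. Use $t_r(I)=\|a_I'x_I\|_4$ for an argument $a'x$, and $t_r(I)=d_I^{1/2}\max_j\|x_j\|_4$ for each single-coordinate argument. ∎

**Lemma 2.** If $Y_1,\dots,Y_n$ are random vectors that are independent and centered given $\beta$, and $2\le r\le4$, then
$$
\Big\|\,\Big|\sum_kY_k\Big|_*\Big\|_r\lesssim\sqrt n\max_k\big\|\,|Y_k|_*\big\|_r .
$$

*Proof.* We have $|a|_*^4=\int(a't)^4\,\Pi(dt)$, where $\Pi$ is one third of $N(0,R)$ plus $\Lambda$ times the sum of the laws of the $x_I$, padded with zeros. For fixed $Y_k$ and independent random signs, Minkowski's inequality gives
$$
\mathrm E\Big|\sum_k\pm Y_k\Big|_*^4\le3\int\Big\{\sum_k(Y_k't)^2\Big\}^2\Pi(dt)\le3\Big(\sum_k|Y_k|_*^2\Big)^2 .
$$
Symmetrize conditionally on $\beta$, apply Jensen's inequality to the signs, and use Minkowski's inequality in $L^{r/2}$. ∎

*Step 1: Decomposition.* Put
$$
\mu=R\beta,\qquad \theta_\beta=\beta'B\beta,\qquad \sigma_\beta^2=\mathrm E(y_i^2\mid\beta)=1+\beta'R\beta-h^2 .
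$$
Let $u_i=y_iX_i-\mu$ and $q_i=X_i'DX_i-\mathrm{tr}\,D$. Given $\beta$, the $u_i$ are i.i.d. and centered. Expanding $\hat h^2=n^{-2}\sum_{i,k}y_iy_kX_i'DX_k-\lambda$ gives
$$
\hat h^2=T-\frac{\theta_\beta}{n}-\frac2{n^2}\sum_i\mu'Du_i+\frac1{n^2}\sum_iy_i^2q_i, \tag{S.2}
$$
where
$$
T=\beta'A\beta-\lambda h^2+\frac1n\sum_i\{2\mu'Du_i+\lambda(y_i^2-\sigma_\beta^2)\}+\frac1{n^2}\sum_{i\ne k}u_i'Du_k .
$$
Let $\tilde u_i\sim N(0,R)$ and $\zeta_i\sim N(0,1)$ be independent of each other and of everything else. Define $\tilde T$ from $T$ by replacing each pair $(u_i,\lambda(y_i^2-\sigma_\beta^2))$ with $(\tilde u_i,\sqrt n\,\eta\zeta_i)$. Put
$$
a_i=D\mu+\frac1nD\Big(\sum_{k<i}u_k+\sum_{k>i}\tilde u_k\Big).
$$

*Step 2: Moment bounds.* Conditioning on $x$ and using Minkowski's inequality gives $\|x'\beta\|_r\lesssim1$ and $\|x_I'\beta_I\|_r\lesssim v_I^{1/2}$ for each fixed $r$. Write $P=\Lambda^{1/2}[\beta]^2$. These bounds, (S.1), and the moments of Gaussian quadratic forms yield
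$$
\|P\|_4\lesssim\delta,\qquad\|\sigma_\beta^2-1\|_4\lesssim\delta,\qquad\|\theta_\beta-\theta\|_2\lesssim s. \tag{S.3}
$$
Minkowski's inequality within each block gives
$$
\mathrm E[D\mu]^4\lesssim\sum_Ie_I^4,\qquad \mathrm E[DX_1]^4+\mathrm E[D\tilde u_1]^4\lesssim\sum_Id_I^4 .
$$
We also have $\mathrm E(\mu'DRD\mu)^2\le3n^2s^4$ and $\mathrm E(\tilde u_1'DRD\tilde u_1)^2\le3F^4$. By Lemma 1,
$$
\mathrm E(X_1'DRDX_1)^2=\tfrac13\mathrm E(X_1'D\tilde u_1)^4\le\mathrm E|D\tilde u_1|_*^4 .
$$
It follows that
$$
\big\||D\mu|_*\big\|_4\lesssim\kappa\sqrt n\,s,\qquad \big\||DX_1|_*\big\|_4+\big\||D\tilde u_1|_*\big\|_4\lesssim\kappa ns .
$$
Since $2/7=1/28+1/4$, the inequalities of Jensen and Hölder give
$$
\big\||Du_1|_*\big\|_{7/2}\le2\big(\|X_1'\beta\|_{28}+\|\epsilon_1\|_{7/2}\big)\big\||DX_1|_*\big\|_4\lesssim\kappa ns .
$$
Lemma 2 now gives the first of the bounds
$$
\big\||a_i|_*\big\|_{7/2}\lesssim\kappa\sqrt n\,s,\qquad
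\|y_iX_i'a_i\|_3+\|y_iX_i'D\mu\|_3\lesssim\kappa\sqrt n\,s,\qquad
\|a_i'\mu-\theta\|_2\lesssim\kappa s. \tag{S.4}
$$
The second follows from Lemma 1 and Hölder's inequality, because $(X_i,\epsilon_i)$ is independent of $(\beta,a_i)$ and $1/3=1/21+2/7$. For the third, use (S.3) and note that $a_i'\mu-\theta_\beta$ is a sum of $n-1$ orthogonal terms, each with $L^2$ norm $\lesssim\kappa s/\sqrt n$.

*Step 3: The remainder in (S.2).* By Lemma 1,
$$
\mathrm Eq_1^2=2F^2+\sum_{j,k}d_jd_k\,\mathrm{cum}(x_j,x_j,x_k,x_k)\lesssim(1+\gamma)^2n^2s^2 .
$$
Since $\mathrm E(y_1^4\mid X_1)\lesssim1+(X_1'VX_1)^2$, we have $\|y_1^2q_1\|_2\lesssim\|q_1\|_2$. This is immediate for bounded $x$. For Gaussian $x$, it follows from the Cauchy–Schwarz inequality and $\|q_1\|_4\lesssim\|q_1\|_2$. Next,
$$
\mathrm E(y_1^2q_1\mid\beta)=2\theta_\beta+\sum_jd_j\,\mathrm{cum}(x'\beta,x'\beta,x_j,x_j\mid\beta),
$$
which has $L^1$ norm $\lesssim\sqrt n\,s+\delta\gamma ns$. Center the last sum of (S.2) conditionally on $\beta$. Together with (S.1), (S.3), and (S.4), these estimates give
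$$
\mathrm E|\hat h^2-T|/s\lesssim(\kappa+\gamma)n^{-1/2}+\gamma\delta\le\Delta .
$$

*Step 4: Replacement.* Pass from $\tilde T$ to $T$ one subject at a time. At the $i$th step, the terms involving subject $i$ change from $\tilde G_i/n$ to $G_i/n$, where
$$
G_i=2a_i'u_i+\lambda(y_i^2-\sigma_\beta^2),\qquad\tilde G_i=2a_i'\tilde u_i+\sqrt n\,\eta\zeta_i .
$$
Let $\mathrm E_i$ denote expectation given $\beta$ and the variables of all other subjects. Then $\mathrm E_iG_i=\mathrm E_i\tilde G_i=0$. By (S.1) and (S.4),
$$
\|G_i\|_3+\|\tilde G_i\|_3\lesssim\kappa\sqrt n\,s .
$$
The variable $G_i$ is the centered product of $y_i$ and $2a_i'X_i+\lambda y_i$. For centered $Y_1$ and $Y_2$,
$$
\mathrm{var}(Y_1Y_2)=\mathrm{var}(Y_1)\mathrm{var}(Y_2)+\mathrm{cov}(Y_1,Y_2)^2+\mathrm{cum}(Y_1,Y_1,Y_2,Y_2).
$$
Consequently,
$$
\begin{aligned}
\mathrm E_i(G_i^2-\tilde G_i^2)={}&4(\sigma_\beta^2-1)a_i'Ra_i+4\{(a_i'\mu)^2-\theta^2\}\\
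&+8\lambda(\sigma_\beta^2a_i'\mu-\theta)+2\lambda^2(\sigma_\beta^4-1)+\mathcal C_i .
\end{aligned}
$$
Here $\mathcal C_i$ is the first cumulant in Lemma 1, evaluated at $a=\beta$ and $\tilde a=2a_i+\lambda\beta$. The fourth cumulant of $\epsilon_i$ has cancelled, by the definition of $\nu$. Lemma 1 gives $|\mathcal C_i|\lesssim P|a_i|_*^2+\lambda^2P^2$.

Apply Hölder's inequality with exponents $7/3$ and $7/4$ to the first term and to $P|a_i|_*^2$. Apply the Cauchy–Schwarz inequality to the others. By (S.1), (S.3), and (S.4),
$$
\mathrm E\big|\mathrm E_i(G_i^2-\tilde G_i^2)\big|\lesssim\kappa^2ns^2(\delta+n^{-1/2}).
$$
Expanding the test function to second order, with a third-order remainder, and summing over $i$, we obtain
$$
\mathrm{dist}\Big(\frac{T-\theta}s,\frac{\tilde T-\theta}s\Big)\lesssim\kappa^2(\delta+n^{-1/2})+\kappa^3n^{-1/2}\lesssim\Delta .
$$

*Step 5: Conclusion.* Represent $\beta=V^{1/2}\xi_1$ and $n^{-1/2}\sum_i\tilde u_i=R^{1/2}\xi_2$, where $\xi=(\xi_1',\xi_2')'$ is standard normal. Put $Z=n^{-1/2}\sum_i\zeta_i$. Since $\mathrm{tr}\,M=\theta+\lambda h^2+\lambda$,
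$$
\tilde T=\theta+Q-n^{-2}\sum_i(\tilde u_i'D\tilde u_i-\mathrm{tr}\,D).
$$
The last term has $L^2$ norm $\sqrt2Fn^{-3/2}\le s/\sqrt n$. This proves the first bound of the theorem.

For independent centered variables $Y_k$, Lindeberg's classical bound is
$$
\mathrm{dist}\Big\{\sum_kY_k,\ N\Big(0,\sum_k\mathrm EY_k^2\Big)\Big\}\lesssim\sum_k\mathrm E|Y_k|^3. \tag{S.5}
$$
Diagonalizing $M$, we deduce that for every $c>0$,
$$
\mathrm{dist}\{Q/c,\ N(0,s^2/c^2)\}\lesssim\|M\|s^2/c^3. \tag{S.6}
$$
Taking $c=s$ gives the second bound.

Finally, take nonnegative weights and singleton blocks. Then $\sum_jv_j^2\le\mathrm{tr}(VRVR)$ and $\sum_jd_j^2\le F^2$. Also,
$$
\sum_jd_j^4(RVR)_{jj}^2\le F^2\|D^{1/2}RVRD^{1/2}\|_{\rm F}^2=F^2\|V^{1/2}BV^{1/2}\|_{\rm F}^2\le n^2s^4 .
$$
Thus $\kappa^4\le1+2\Lambda$, $\gamma^2\le\Lambda$, and $\delta^2\le(1+\Lambda)\mathrm{tr}(VRVR)$. This proves (2.1). ∎

### S.2 Proof of Theorem 2

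Since $m/\bar m\to1$ in probability, so do $s/s^\circ$ and $\|M\|/\|M^\circ\|$. Put $f=(s^\circ)^2$ and $w_j=h^2B_{jj}/\bar m$. Then $\theta^\circ=\sum_jb_jw_j$ and $b_j|w_j|\le|M^\circ_{jj}|$. Hence
$$
\max_jb_j|w_j|\le\|M^\circ\|,\qquad\sum_jb_jw_j^2\le f/2. \tag{S.7}
$$
Let $f_j$ be the value of $f$ when $b_j$ is set to zero. This operation deletes the $j$th row and column of $M^\circ$, and subtracts $b_jw_j$ from $\theta^\circ$. Since $|\theta^\circ|+\lambda\lesssim\sqrt{nf}$,
$$
|f-f_j|\lesssim\{(M^\circ)^2\}_{jj}+b_j|w_j|\sqrt{f/n}.
$$
Therefore
$$
\sum_j(f-f_j)^2\lesssim f\|M^\circ\|^2+f^2/n. \tag{S.8}
$$
We combine (S.8) with the Efron–Stein inequality, as is done for self-bounding functions (Boucheron, Lugosi and Massart (2013, Chapter 3)). The inequality states that $\mathrm{var}(U)\le\sum_j\mathrm E(U-U_j)^2$ for functions $U,U_j$ of $b$ such that $U_j$ does not depend on $b_j$.

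**Lemma 3.** Let $c_n\ge0$ be constants. Suppose that $\Delta=o_{\rm P}(1)$ and $\|M^\circ\|^2/(f+c_n^2)=o_{\rm P}(1)$. Let $f_0$ be a median of $f$, and put $S_n^2=f_0+c_n^2$. Then $f-f_0=o_{\rm P}(S_n^2)$. Moreover, there are constants $a_n$ and $t_n^2\le f_0+o(S_n^2)$ such that
$$
\mathrm{dist}\Big\{\frac{\hat h^2-a_n}{S_n},\ N\Big(0,\frac{f_0+t_n^2}{S_n^2}\Big)\Big\}\to0 .
$$

*Proof.* Let $U$ be $\log\{(f+c_n^2)/S_n^2\}$ truncated to $[-1,1]$, and define $U_j$ from $f_j$ in the same way. Then $|U-U_j|\le4|f-f_j|/(f+c_n^2)$. By (S.8) and bounded convergence, $\mathrm{var}(U)\to0$. Zero is a median of $U$, so $U=o_{\rm P}(1)$. This proves the first claim, and shows that $\|M^\circ\|=o_{\rm P}(S_n)$.

By (S.7), there is a sequence $\varepsilon_n\to0$ such that $J=\{j:|w_j|\le\varepsilon_nS_n\}$ contains every causal SNP with probability tending to one. Let $\bar w$ be the average of the $w_j$ over $J$, and put $a_n=\bar m\bar w$. On that event,
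$$
\theta-a_n=\frac{\bar m}m\sum_{j\in J}(b_j-\omega)(w_j-\bar w). \tag{S.9}
$$
Let $t_n^2$ be the variance of the sum in (S.9). Then $t_n^2\le W$, where $W=\omega\sum_{j\in J}w_j^2$.

The variable $\sum_{j\in J}b_jw_j^2$ has mean $W$ and variance at most $\varepsilon_n^2S_n^2W$. Thus it is at least $W-2\varepsilon_nS_n\sqrt W$ with probability at least $3/4$. By (S.7), it is at most $f_0/2$ with probability at least $1/2$. The two events intersect, which gives $W\le f_0+4\varepsilon_n^2S_n^2$.

By (S.5) and (S.9), the distance between $(\theta-a_n)/S_n$ and $N(0,t_n^2/S_n^2)$ tends to zero. By Theorem 1, (S.6), and the first claim, the conditional law of $(\hat h^2-\theta)/S_n$ given $b$ is within $o_{\rm P}(1)$ of the nonrandom law $N(0,f_0/S_n^2)$. Since $\theta$ is a function of $b$, the lemma follows. ∎

*Sufficiency in (a).* Apply Lemma 3 with $c_n=0$. The variance of the approximating normal law lies between $1$ and $2+o(1)$. Hence $(\hat h^2-a_n)/(f_0+t_n^2)^{1/2}\xrightarrow{\rm d}N(0,1)$.

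*Necessity in (a).* Suppose that $(\hat h^2-a_n)/c_n\xrightarrow{\rm d}N(0,1)$. We first show that
$$
\|M\|/(s+c_n)=o_{\rm P}(1). \tag{S.10}
$$
If not, there is an $\alpha>0$ such that, along a subsequence, the event $E_n=\{\|M\|\ge\alpha(s+c_n)\}$ has probability at least $\alpha$.

Let $\hat h_1^2,\hat h_2^2$ be conditionally independent copies of $\hat h^2$ given $b$, and define $Q_1,Q_2$ likewise. For fixed $t>0$, the union bound gives
$$
\limsup\mathrm P(|\hat h_1^2-\hat h_2^2|>2tc_n)\le4e^{-t^2/2}.
$$
On the other hand, Theorem 1, applied with a smoothed indicator, gives
$$
\mathrm P(|\hat h_1^2-\hat h_2^2|>2tc_n\mid b)\ge\mathrm P(|Q_1-Q_2|>2tc_n+s\mid b)-o_{\rm P}(1).
$$
Given $b$, the difference $Q_1-Q_2$ is distributed as $2\|M\|Z_1Z_2$ plus an independent symmetric variable, where $Z_1$ and $Z_2$ are independent standard normals. There is an absolute constant $c>0$ with $\mathrm P(2|Z_1Z_2|>u)\ge2ce^{-u}$ for all $u\ge0$. On $E_n$, the probability on the right is therefore at least $ce^{-(2t+1)/\alpha}$. Taking expectations, we get
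$$
\alpha ce^{-(2t+1)/\alpha}\le4e^{-t^2/2},
$$
which is false for large $t$. This proves (S.10).

Lemma 3 now applies with this $c_n$. If $f_0/c_n^2\to0$ along a subsequence, the lemma shows that $\hat h^2/c_n$, suitably centered, tends to zero in probability along it. This contradicts the normal limit. Hence $c_n^2=O(f_0)$, and the lemma gives $f/f_0\to1$ in probability. Then (S.10) implies $\|M\|/s=o_{\rm P}(1)$.

*Proof of (b).* Use (S.9) with $J=\{1,\dots,p\}$. Since $\mathrm{tr}\,B=p$, we have $a_n=h^2$, and the variance of the sum is
$$
t_n^2=\frac{h^4(1-\omega)}{\omega p^2}\sum_j(B_{jj}-1)^2 .
$$
Direct calculation gives $\mathrm E\theta^\circ=h^2$ and
$$
\mathrm E\,\mathrm{tr}(V^\circ AV^\circ A)=\frac{h^4}{p^2}\Big\{\mathrm{tr}(A^2)+\frac{1-\omega}\omega\sum_jA_{jj}^2\Big\}.
$$
It follows that $\mathrm Ef+t_n^2=\sigma^2+4\,\mathrm{var}(\theta^\circ)/n$. By (S.7), $t_n^2\le\mathrm{var}(\theta^\circ)\le\mathrm Ef/2$. Therefore, with no further assumption,
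$$
\sigma^2\sim\mathrm Ef+t_n^2\asymp\mathrm Ef. \tag{S.11}
$$
By (S.8) and the hypothesis of (b),
$$
\mathrm{var}(f)\lesssim(\mathrm Ef^2)^{1/2}(\mathrm E\|M^\circ\|^4)^{1/2}+\mathrm Ef^2/n=o(\mathrm Ef^2).
$$
Thus $f/\mathrm Ef\to1$ in $L^2$. This conclusion does not use the assumption on $\Delta$. Moreover,
$$
\sum_j\mathrm E|(b_j-\omega)(w_j-\bar w)|^4\lesssim\mathrm E\sum_jb_jw_j^4\le\mathrm E(f\|M^\circ\|^2)=o(\sigma^4).
$$
By (S.5) and the Cauchy–Schwarz inequality, $(\theta-h^2)/\sigma$ is within $o(1)$ of $N(0,t_n^2/\sigma^2)$. By Theorem 1, the conditional law of $(\hat h^2-\theta)/\sigma$ is within $o_{\rm P}(1)$ of $N(0,\mathrm Ef/\sigma^2)$. Now (2.3) follows from (S.11). ∎

### S.3 Proofs of the corollaries

Define $n_*$ by $1/n_*=1/n+1/\bar m$. Since $\mathrm{tr}\,A=p(1+\lambda)$, formula (2.2) gives
$$
\sigma^2\gtrsim\frac{(1+\lambda)^2}{n_*}+\frac{\mathrm{tr}(A^2)}{p^2}+\frac{F^2}{n^2}. \tag{S.12}
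$$
Let $M_{11}$ and $M_{22}$ be the diagonal blocks of $M$. For nonnegative weights,
$$
\max(\|M_{11}\|,\|M_{22}\|)\le\|M\|\le\|M_{11}\|+\|M_{22}\|, \tag{S.13}
$$
and the same holds for $M^\circ$.

*Corollary 1.* We have $\mathrm E\,\mathrm{tr}(V^\circ RV^\circ R)\le1/\bar m+\mathrm{tr}(R^2)/p^2\to0$, so (2.1) gives $\Delta=o_{\rm P}(1)$. Since $\|M_{11}^\circ\|\le\|A\|/(\omega p)$, sufficiency follows from (S.13) and Theorem 2(b).

Conversely, (2.3), Theorem 2(a), and (S.11) give $\|M^\circ\|=o_{\rm P}(\sigma)$. The matrix $\mathrm EM_{11}^\circ-\omega h^2A/p$ is positive semidefinite, so $\mathrm E\|M_{11}^\circ\|\ge\omega h^2\|A\|/p$. In view of the upper bound on $\|M_{11}^\circ\|$, this implies $\|M_{11}^\circ\|\gtrsim\|A\|/p$ with probability bounded away from zero. Now use (S.13). ∎

*Corollary 2.* Here $\Lambda\lesssim1$ and $\|R\|\lesssim1$, so $d_j\asymp1$ and $B_{jj}\asymp1$. Hence
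$$
\mathrm{tr}(VRVR)\lesssim\frac1m,\qquad\|M\|\lesssim\frac{1+\lambda}m+\frac1n,\qquad s^2\gtrsim(1+\lambda)^2\Big(\frac1m+\frac1n\Big).
$$
Theorem 1 gives the stated rate. Similarly, $\|M^\circ\|\lesssim(1+\lambda)/n_*=o(\sigma)$ by (S.12), so Theorem 2(b) applies. ∎

### S.4 Proof of Theorem 3

Use consecutive blocks of length $C$, so that $\Lambda\lesssim1$. We have $1\le l_j\le3C$ and
$$
\frac p{nL}\le\lambda\le\frac pn. \tag{S.14}
$$
Put
$$
\varphi=\frac1{n_*}+\frac Cp,\qquad\rho=\Big(\frac{C^2}L+\lambda\Big)\varphi .
$$

**Lemma 4.** For $C$-dependent genotypes and the LDSC weights, the following hold.

(a) $\mathrm E\|M^\circ\|^4\lesssim\rho^2\sigma^2+\rho^4$.

(b) If $\rho+\lambda/\sqrt{n_*}+F/n=O_{\rm P}(s)$, then $\delta^2=O_{\rm P}(\varphi)$, $\kappa=O_{\rm P}(1)$, and $\gamma^2\varphi=O_{\rm P}(C^2/p)$.

*Proof of (a).* First, $\|M_{22}\|\le\|R\|\max_jd_j/n\lesssim C^2/(nL)\le\rho$. The matrix $Y=M_{11}^\circ$ has bandwidth $2C$. Its entries are bounded by a number $y_*\lesssim(C^2/L+\lambda)/\bar m$, because $B_{jj}\le9C^2/L$.

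Let $N_j$ be the number of causal SNPs within distance $6C$ of $j$. Then
$$
\mathrm{tr}(Y^4)\le\sum_{|j-k|\le4C}(Y^2)_{jj}(Y^2)_{kk}\le y_*^2\sum_jN_j^2(Y^2)_{jj}.
$$
Since $\mathrm E(N_j^2b_jb_k)\lesssim(1+C\omega)^2\mathrm E(b_jb_k)$, we obtain from (S.11) that
$$
\mathrm E\|Y\|^4\lesssim y_*^2(1+C\omega)^2\,\mathrm E\|Y\|_{\rm F}^2\lesssim\rho^2\sigma^2 .
$$
Now apply (S.13).

*Proof of (b).* Since $V=(\bar m/m)V^\circ$, it suffices to bound the terms involving $V$ in expectation, with $V^\circ$ in its place. We have $\mathrm{tr}(VRVR)\le3\sum_Iv_I^2$ and $\mathrm E\sum_I(v_I^\circ)^2\lesssim\varphi$. Thus $\delta^2=O_{\rm P}(\varphi)$.

To bound $\kappa$, we show that a large LD score forces large scores nearby. Since $R$ is positive semidefinite with unit diagonal, the Cauchy–Schwarz inequality gives
$$
l_j^2=\{(R^2)_{jj}\}^2\le(R^3)_{jj}\le\sum_k|r_{jk}|\sqrt{l_jl_k}\le\Big(3Cl_j\sum_kr_{jk}^2l_k\Big)^{1/2}.
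$$
Squaring and summing over $j$ yields
$$
\sum_jd_j^4\le3CF^2/L^2 .
$$
Also, $(RV^\circ R)_{jj}\le N_j/\bar m$ and $\mathrm E(N_j/\bar m)^2\lesssim\varphi^2$. By Hölder's inequality within each block,
$$
\mathrm E\sum_I\Big\{\frac{d_I^4}{n^4}+\frac{(e_I^\circ)^4}{n^2}\Big\}\lesssim\frac{C^3\varphi^2}{n^2}\sum_jd_j^4\lesssim\frac{\rho^2F^2}{n^2}.
$$
Hence $\kappa=O_{\rm P}(1)$.

Finally, (S.14) gives $\max_Id_I\le3C^2n\lambda/p$, so $\sum_Id_I^2\le3C^2n^2\lambda^2/p$. We also have $\sum_Id_I^2\le C\sum_jd_j^2\le CF^2$. Using one of these bounds for each term of $\varphi$, we get
$$
\frac\varphi{n^2}\sum_Id_I^2\lesssim\frac{C^2}p\Big(\frac{\lambda^2}{n_*}+\frac{F^2}{n^2}\Big).
$$
This gives the bound on $\gamma$. ∎

We record some consequences of $\sigma_*\to0$. Since $C_*^3\le p\sigma_*$ and $p^2/n^3\le\sigma_*^2$, we have $\{C_*^2/(n\sigma_*)\}^3\le\sigma_*$. Since also $n_*\le p$, any $C=O(C_*)$ satisfies
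$$
C^2/n=o(\sigma_*),\qquad C^2/p\to0,\qquad\sqrt{n_*}\,\varphi\to0. \tag{S.15}
$$

*Proof of Theorem 3(a).* By (S.15) and $C=o(C_*)$,
$$
C^2\varphi=\frac{C^2}n+\frac{C^2}{\bar m}+\frac{C^3}p=o(\sigma_*).
$$
By (S.12) and (S.14), $\sigma\gtrsim(1+\lambda)/\sqrt{n_*}\ge\sigma_*/L$. With (S.15), this gives $\rho=o(\sigma)$.

Lemma 4(a) yields $\mathrm E\|M^\circ\|^4=o(\sigma^4)$. As shown in the proof of Theorem 2(b), this implies $f/\mathrm Ef\to1$, and hence $\sigma=O_{\rm P}(s)$. Lemma 4(b), (S.12), and (S.15) then give $\Delta=o_{\rm P}(1)$. Theorem 2(b) completes the proof.

*Proof of Theorem 3(b).* Dependence of a smaller range implies $C$-dependence, so we may decrease $C$ and assume $C\asymp C_*$. Then
$$
C^2\varphi\asymp C^2/\bar m+C^3/p\asymp\sigma_* .
$$
Form $H=\lceil1/(C\omega)\rceil$ groups, each consisting of $C$ consecutive identical SNPs. This is possible because $HC\le p\varphi=o(p)$. Let the groups and the remaining single SNPs be independent standardized Binomial$(2,1/2)$ variables. Then $1\le L\le1+C^2\varphi\to1$, and (S.14) gives $(1+\lambda)/\sqrt{n_*}\sim\sigma_*$.

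Let $m_t$ be the number of causal SNPs in group $t$, and put $m_+=\sum_tm_t$. Then $m_+/m=O_{\rm P}(\varphi)$, so
$$
\theta=\frac{h^2(m-m_++C^2m_+)}{mL}=h^2+o_{\rm P}(1).
$$
After a permutation, $M$ is block diagonal with positive semidefinite blocks. The blocks for group $t$ and for a single SNP $j$ have traces
$$
\frac{h^2m_t}m\Big(\frac{C^2}L+\lambda\Big)+\frac{C^2}{nL}\qquad\text{and}\qquad\frac{h^2b_j}m\Big(\frac1L+\lambda\Big)+\frac1{nL},
$$
respectively. These traces bound the Frobenius norms of the blocks. We have $\rho\lesssim\sigma_*$, $p/n^2\le\sigma_*^2$, and
$$
\frac{HC^4}{n^2}\le\frac{C^4}{n^2}+\frac{C^3}p\cdot\frac{p^2}{\bar mn^2}=o(\sigma_*^2).
$$
It follows that $s=O_{\rm P}(\sigma_*)$ and $F^2/n^2\le(p+HC^4)/n^2\lesssim\sigma_*^2$.

The single SNPs and $\eta^2$ alone give $s\gtrsim\sigma_*$ with probability tending to one. Lemma 4(b) and (S.15) therefore show that $\Delta=o_{\rm P}(1)$.

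If $C\omega\le1$, then $\mathrm P(m_+\ge1)\ge1-e^{-1}$. If $C\omega>1$, then $\mathrm P(m_1\ge C\omega/2)\ge1/8$ by the Paley–Zygmund inequality. In either case, with probability bounded away from zero,
$$
\|M\|\ge\frac{h^2C^2\max_tm_t}{mL}\gtrsim\frac{C^2(1+C\omega)}{\bar m}\asymp\sigma_* .
$$
Thus $\|M\|/s$ does not tend to zero in probability. Theorem 2(a) excludes a normal limit.

*Proof of Theorem 3(c).* Now $L\asymp C^2$ and $d_j\asymp1/C$, so $\rho\asymp(1+\lambda)\varphi$. Hölder's inequality for the eigenvalues of $R$ gives $\mathrm{tr}(R^4)\ge\{\mathrm{tr}(R^2)\}^3/p^2\gtrsim pC^3$. Hence
$$
\mathrm{tr}(A^2)\ge(\min_jd_j)^2\,\mathrm{tr}(R^4)+\lambda^2\mathrm{tr}(R^2)\gtrsim(1+\lambda)^2pC .
$$
By (S.12), $\sigma^2\gtrsim(1+\lambda)^2\varphi$. Since $\varphi\to0$, we get $\rho=o(\sigma)$.

As in part (a), it follows that $\mathrm E\|M^\circ\|^4=o(\sigma^4)$, $\kappa=O_{\rm P}(1)$, and $\delta=o_{\rm P}(1)$. Finally, $\sum_Id_I^2\lesssim p/C\lesssim F^2$, so $\gamma\lesssim1$. Thus $\Delta=o_{\rm P}(1)$, and Theorem 2(b) applies. ∎

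*Proof of (1.2).* This is the LD structure of part (b) with $H=1$, so $\Delta=o_{\rm P}(1)$. The group contributes to $M_{11}$ a rank-one block with eigenvalue
$$
\frac{h^2m_1}{m}\Big(\frac{C^2}L+\lambda\Big)=\frac{ch^2+o_{\rm P}(1)}{\sqrt p}.
$$
Its contribution to $M_{22}$ has trace $o(p^{-1/2})$. By positive semidefiniteness, its off-diagonal block then has Frobenius norm $o_{\rm P}(p^{-1/2})$.

The rest of $M$ has spectral norm $O_{\rm P}(1/p)$. Because $L\to1$, $\lambda\to1/\tau$, and $\theta\to h^2$ in probability, this part and $\eta Z$ together contribute variance $\{\sigma_0^2+o_{\rm P}(1)\}/n$. Their sum is asymptotically normal by (S.6), and is independent of the group's term given $b$.

Finally, $\sum_j(B_{jj}-1)^2\lesssim C^5+p(L-1)^2=o(p)$. Thus (S.9), with $J=\{1,\dots,p\}$, gives $\theta-h^2=o_{\rm P}(n^{-1/2})$. Theorem 1 now yields (1.2). ∎

## References

Azriel, D., Davenport, S. and Schwartzman, A. (2025), Consistency of heritability estimation from summary statistics in high-dimensional linear models, arXiv:2502.11144.

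Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

Brillinger, D. R. (1981), *Time Series: Data Analysis and Theory*, Holden-Day, San Francisco.

Bulik-Sullivan, B. K., Loh, P.-R., Finucane, H. K. and others (2015), LD Score regression distinguishes confounding from polygenicity in genome-wide association studies, *Nature Genetics* 47, 291–295.

Chatterjee, S. (2006), A generalization of the Lindeberg principle, *The Annals of Probability* 34, 2061–2076.

de Jong, P. (1987), A central limit theorem for generalized quadratic forms, *Probability Theory and Related Fields* 75, 261–277.

Dicker, L. H. (2014), Variance estimation in high-dimensional linear models, *Biometrika* 101, 269–284.

Hu, X., Li, Z. and Li, X. (2025), Signal-to-noise ratio inference for multivariate high-dimensional linear models, arXiv:2506.10370.

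Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023), A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing, *Conference on Learning Theory*, arXiv:2302.05686.

Jiang, J., Jiang, W., Paul, D., Zhang, Y. and Zhao, H. (2023), High-dimensional asymptotic behavior of inference based on GWAS summary statistics, *Statistica Sinica*, Preprint SS-2021-0060, doi:10.5705/ss.202021.0060.

Nualart, D. and Peccati, G. (2005), Central limit theorems for sequences of multiple stochastic integrals, *The Annals of Probability* 33, 177–193.

Schwartzman, A., Schork, A. J., Zablocki, R. and Thompson, W. K. (2019), A simple, consistent estimator of SNP heritability from genome-wide association studies, *The Annals of Applied Statistics* 13, 2509–2538.

Xue, F. and Zhao, B. (2025), High-dimensional statistical inference for linkage disequilibrium score regression and its cross-ancestry extensions, *The Annals of Statistics*, doi:10.1214/25-AOS2523.
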